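# Learning Variance-Optimal Quantization Levels from Quantized Data Alone: Three Levels Are Easy, Four Are the Hardest

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic quantization has much lower variance when its levels are fitted to the data, and the ZipML framework computes the best levels from the full-precision data. We ask: *can a receiver that only ever sees quantized numbers learn those levels, and how much extra variance does the learning cost?* We determine this cost, up to logarithmic factors, for every fixed number $s$ of levels. Over $T$ numbers, the minimax regret against the best levels is of order $T^{1/2}$ for $s=3$, $T^{3/5}$ for $s=4$, and $T^{4/7}$ for every $s\ge5$. The difficulty is therefore not monotone in the precision, and two-bit quantization is the hardest case. The upper bounds hold for arbitrary streams and are attained in polynomial time. The lower bounds hold already for i.i.d. data. Finally, allowing arbitrary unbiased rounding rules removes the two-bit anomaly but improves no other exponent: it is then $4/7$ for all $s\ge4$.

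## 1 Introduction

In low-precision training, a number is rounded at random to one of a few levels so that its expectation is preserved. The variance of this rounding enters the convergence rate of SGD. Zhang et al. [1] showed that uniform levels can be far from the best choice, and gave a dynamic program that finds the optimal ones. The program needs the data in advance and at full precision. For this reason their linear-model experiments apply it to the samples, and not to the gradients or the model.

Often no party has the data in that form. In a sensor network or a federated system, each number may sit on a different device, which rounds it as instructed and sends only the result. The receiver can change the levels, but a change made in order to learn also degrades the number being sent. This leads to our question: *how well can the levels be chosen when the only evidence about the data is the output of the quantizer itself?*

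### 1.1 Summary of Technical Contributions

A *level set* is a tuple $L=(l_1,\dots,l_s)$ with $0=l_1\le\dots\le l_s=1$. For $a\in[l_j,l_{j+1}]$, *standard rounding* returns the random value $Q_L(a)\in\{l_j,l_{j+1}\}$ with mean $a$. Its variance is
$$\mathrm{err}(a,L)=(l_{j+1}-a)(a-l_j)\le 1/4 .$$

In round $t=1,\dots,T$ the receiver picks $L_t$, possibly at random, and observes only $Y_t=Q_{L_t}(a_t)$. Announcing the levels is free. The number $a_t\in[0,1]$ may depend on earlier rounds, but not on the receiver's coins in round $t$. The *regret* is
$$\mathbb E\sum_{t=1}^T\mathrm{err}(a_t,L_t)-\min_L\ \mathbb E\sum_{t=1}^T\mathrm{err}(a_t,L).$$
For a fixed sequence, the second term is the optimum computed in [1]. Let $R_s(T)$ be the least worst-case regret of any receiver.

**Theorem 1.** *There are constants $C$ and $c_s>0$ such that, for all $T\ge2$,*
$$\begin{aligned}
c_3\,T^{1/2}&\le R_3(T)\le C\,T^{1/2}\log T,\\
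c_4\,T^{3/5}&\le R_4(T)\le C\,T^{3/5}(\log T)^{2/5},\\
c_s\,T^{4/7}&\le R_s(T)\le C\,T^{4/7}(s\log T)^{3/7}\qquad(s\ge5).
\end{aligned}$$

A *general quantizer* is a level set together with measurable functions $p_j\ge0$ satisfying $\sum_jp_j(a)=1$ and $\sum_jl_jp_j(a)=a$ for all $a\in[0,1]$. It sends the index $j$ with probability $p_j(a)$, and its cost is the variance of $l_j$. Let $R_s^{\rm gen}(T)\le R_s(T)$ be the minimax regret when the receiver may choose any general quantizer in each round.

**Theorem 2.** *For all $s\ge4$ and $T\ge2$,*
$$c_s\,T^{4/7}\le R^{\rm gen}_s(T)\le C\,T^{4/7}(s\log T)^{3/7}.$$

All lower bounds use i.i.d. data. By averaging, they also hold for fixed sequences. Below, **(+)** marks an algorithm and **(–)** an impossibility result.

**(+) Learning the Levels.** The variance of every level set is a linear functional of one convex function of one variable. We learn the coarse shape of this function during ordinary use of the quantizer. We learn its fine shape from occasional *probes*, which put levels next to each other. With five levels, a probe can be made silent unless the number lies in a prescribed short interval. With four levels and standard rounding it cannot. This accounts for the gap between $4/7$ and $3/5$.

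**(–) Matching Lower Bounds.** For each $s\ge4$ we construct a distribution with a continuum of optimal level sets, and hide a slightly better level set somewhere along it. We then bound the information that any quantizer gives about the hiding place in terms of its excess variance.

Proofs are in the supplemental material.

## 2 Variance as a Linear Loss

Let $c_a(x)=(a-x)_+$, and let
$$\nu_L=\sum_{j=1}^{s-1}(l_{j+1}-l_j)\,\frac{\delta_{l_j}+\delta_{l_{j+1}}}2$$
be the probability measure of the trapezoid rule with nodes $L$.

**Lemma 1.** *Let $Y=Q_L(a)$.*

1. *For every level $x$ of $L$, $\mathbb E(Y-x)_+=c_a(x)$.*
2. *$\mathrm{err}(a,L)+a^2=\mathbb E\,Y^2=2\int c_a\,d\nu_L$.*
3. *$|\mathrm{err}(a,L)-\mathrm{err}(a,L')|\le2\|L-L'\|_\infty$.*

The term $a^2$ does not depend on $L$, so it cancels in the regret. The receiver never sees its rounding error, but it does see an unbiased estimate of $c_a$ at each level it uses.

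**Three Levels.** For $L=(0,x,1)$, Lemma 1 gives $\mathbb E\,Y^2=ax+(a-x)_+$, which is convex in $x$. This case is a noisy one-dimensional convex bandit, and the kernel method of Bubeck, Eldan and Lee [2] solves it (Section A.2). From four levels on, the objective is not convex [3].

## 3 Learning the Levels

Let $s\ge4$. Split $[0,1]$ into $m\le T$ *cells* $I=[g,g+w]$ of width $w=1/m$. Put $\delta=w/T$ and $G=\{0,\delta,2\delta,\dots,1\}$. For each cell let
$$G_I=\{g,g+\delta,\dots,g+w-\delta\},\qquad E_I=G_I\setminus\{g+w-\delta\}.$$
The sets $G_I$ have $T$ points each and partition $G\setminus\{1\}$. For $u\in E_I$, write
$$u^+=u+\delta,\qquad d_a(u)=\frac{c_a(u^+)-c_a(u)}{\delta}.$$

### 3.1 Probes

A probe spends one round to estimate the slope $d_a(u)$. It may be off by an amount common to the whole cell, and this freedom is what a fifth level can exploit.

**Lemma 2.** *For each cell $I$ and each $u\in E_I$ there are a random choice of quantizer and a statistic $Z_{I,u}\in[-2,2]$ of its output such that, for every $a\in[0,1]$,*
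$$\mathbb E\,Z_{I,u}=d_a(u)-z_I(a),\qquad \sum_I\max_{u\in E_I}\mathbb E\,Z_{I,u}^2\le S,$$
*where $z_I(a)$ does not depend on $u$. One can take*

- *$S=m$ with four levels and standard rounding;*
- *$S=4$ with at least five levels and standard rounding;*
- *$S=4$ with four levels and general quantizers.*

### 3.2 An Unbiased Estimate of Every Loss

Let $P$ be a distribution over level sets contained in $G$, and let $0<\gamma\le1/2$. We want to play mostly from $P$ and still estimate the entire function $c_a$. Put
$$\nu=\sum_LP(L)\,\nu_L,\qquad \pi=(1-\gamma)\nu+\gamma\,\mathrm{Unif}(G\setminus\{1\}).$$

Let $H$ be the $2m$-dimensional space of functions on $G$ that vanish at $1$ and are affine on each $G_I$. Let $\Pi$ be the orthogonal projection onto $H$ in $L^2(\pi)$. Its kernel is $K(x,y)=\sum_ie_i(x)e_i(y)$, where $(e_i)$ is an orthonormal basis of $H$. Ordinary rounds will estimate $\Pi c_a$, and probes will estimate $c_a-\Pi c_a$.

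For $u\in E_I$ define
$$\theta_u(x)=\delta\,\mathbf 1[x\in G_I,\ x>u],\qquad \rho_u=\theta_u-\Pi\theta_u,\qquad \tau_I(u)=\frac{\mathrm{Cov}(X_I,\theta_u(X_I))}{\mathrm{Var}(X_I)},$$
where $X_I$ has law $\pi$ conditioned on $G_I$. Since $\theta_u$ is nondecreasing on $G_I$, we have $\tau_I\ge0$. Since $X_I=g+\sum_u\theta_u(X_I)$, we have $\sum_u\tau_I(u)=1$. Hence
$$q(I)=\frac12\Big(\frac{\pi(G_I)}{1-\pi(1)}+\frac1m\Big),\qquad r_I(u)=\frac12\Big(\tau_I(u)+\frac1{T-1}\Big)$$
are probability distributions on the cells and on $E_I$, respectively.

**One Round.** The receiver does one of the following.

- *Ordinary round, with probability $1-\gamma$.* With probability $1-\gamma$, draw $L\sim P$ and then $X\sim\nu_L$. Otherwise draw $X$ uniformly from $G\setminus\{1\}$ and let $L=(0,X,\dots,X,1)$. Overall, $X\sim\pi$. Observe $Y=Q_L(a)$ and set
$$\hat c=\frac{(Y-X)_+}{1-\gamma}\,K(\cdot,X).$$
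- *Probe, with probability $\gamma$.* Draw $I\sim q$ and $u\sim r_I$, run the probe of Lemma 2, and set
$$\hat c=\frac{Z_{I,u}}{\gamma\,q(I)\,r_I(u)}\,\rho_u .$$

**Lemma 3.** *For every $a\in[0,1]$,*
$$\mathbb E\,\hat c=c_a\ \text{ on }G,\qquad \|\hat c\|_\infty\le\frac{8m}\gamma,\qquad \mathbb E\|\hat c\|^2_{L^2(\pi)}\le4m+\frac{8S}{\gamma m^2}.$$

The weights $\tau_I$ matter when $\pi$ concentrates inside a cell. The fitted line $\Pi\theta_u$ can then be steep, and $r_I$ samples exactly those $u$ more often.

### 3.3 Exponential Weights

In round $t$, run the procedure above with
$$P_t(L)\propto\exp\Big(-\eta\sum_{t'<t}\int\hat c_{t'}\,d\nu_L\Big).$$
The exponent is a sum over pairs of consecutive levels. So the dynamic program of [1], with sums and products in place of minima and sums, samples from $P_t$ and computes $\nu$ in $O(s|G|^2)$ arithmetic operations.

**Theorem 3.** *Let $\Lambda=3s\ln T$. If $8m\eta\le\gamma\le1/2$, the regret is at most*
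$$\frac{2\Lambda}\eta+16\,\eta T\Big(m+\frac{2S}{\gamma m^2}\Big)+\frac{\gamma T}2+2 .$$

Put $\lambda=\Lambda/T$ and choose the parameters as follows.

| Probe | $m$ | $\gamma$ | $\eta$ | Regret |
|---|---|---|---|---|
| $S=m$ | $\lceil\lambda^{-1/5}\rceil$ | $16\lambda^{2/5}$ | $\lambda^{3/5}$ | $O(T^{3/5}\Lambda^{2/5})$ |
| $S=4$ | $\lceil\lambda^{-1/7}\rceil$ | $16\lambda^{3/7}$ | $\lambda^{4/7}$ | $O(T^{4/7}\Lambda^{3/7})$ |

If $\gamma\le1/2$, then $m\le T$ and $8m\eta\le\gamma$, so Theorem 3 applies. If $\gamma>1/2$, the trivial bound $T/4$ is already of the stated order. This proves the upper bounds of Theorems 1 and 2 for $s\ge4$.

### 3.4 Application to SGD

Every transmitted value is unbiased, including those sent during probes, and the stream may depend on the past. We can therefore quantize stochastic gradients in $[-1,1]^n$ with one rescaled copy of the algorithm per coordinate. For $s\ge5$, the mean quantization variance over $T$ steps exceeds that of the best fixed per-coordinate levels, on the same gradient stream, by $O\big(n(s\log T/T)^{3/7}\big)$. Mean variance is the quantity that controls the convergence bound in [1, Theorem 1].

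## 4 Lower Bounds

Fix $s\ge4$. In this section and in Section C, constants may depend on $s$. Let $U$ be the uniform distribution on $[0,1]$, and put $V_\mu(L)=\mathbb E_{a\sim\mu}\,\mathrm{err}(a,L)$.

### 4.1 A Continuum of Optimal Level Sets

**Lemma 4.** *There are $\beta\in(0,1]$, a distribution $\mu_0\ge\beta U$ on $[0,1]$, and a closed interval $J\subset(0,1)$ of positive length, such that every $x\in J$ is the second level of a global minimizer of $V_{\mu_0}$.*

Split $J$ into $N$ intervals $J_i$ with centers $x_i$, and from now on let $w=|J|/N$. Fix a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$, with $\varphi(0)=1$. Define
$$\varphi_i(x)=\varphi\Big(\frac{x-x_i}w\Big),\qquad \mu_i=\mu_0-\varepsilon\varphi_i''(x)\,dx .$$
If $\varepsilon/w^2$ is below a small constant, each $\mu_i$ is a probability distribution with $\mu_i\ge\beta U/2$. Under $\mu_i$, the minimizer of $V_{\mu_0}$ through $x_i$ is better by $\Omega(\varepsilon)$ than every level set that avoids $J_i$.

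### 4.2 The Price of Information

For a general quantizer $\mathcal Q$, let $\mu\mathcal Q$ be the law of its output when $a\sim\mu$. Let $\Gamma(\mathcal Q)$ be its expected variance under $\mu_0$ minus $\min V_{\mu_0}$.

**Lemma 5.** *Suppose $\mu_i\ge\beta U/2$ for all $i$. Then*
$$\sum_{i=1}^N\mathrm{KL}(\mu_0\mathcal Q\,\|\,\mu_i\mathcal Q)\le C\varepsilon^2\Big(1+\frac{\Gamma(\mathcal Q)}{w^\alpha}\Big).$$
*This holds with $\alpha=3$ for every general quantizer, and with $\alpha=2$ for standard rounding with four levels.*

Roughly, finding $i$ takes either $1/(w\varepsilon^2)$ rounds or regret $w^{\alpha-1}/\varepsilon^2$, while failing to find it costs $\varepsilon T$. Balancing these quantities gives the following theorem.

**Theorem 4.** *Let $\alpha\in\{2,3\}$ be the exponent of Lemma 5 for the quantizers available to the receiver. Then, on i.i.d. data from some distribution, the receiver has regret at least $c\,T^{(\alpha+1)/(2\alpha+1)}$.*

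The exponent is $3/5$ for $\alpha=2$ and $4/7$ for $\alpha=3$. These are the lower bounds of Theorems 1 and 2 for $s\ge4$.

## 5 Related Work

We know of no earlier regret analysis of this problem. The generic approach, which learns only from dedicated exploration rounds, gives $\tilde O(T^{2/3})$. This is also the rate of Theorem 3 with $m=1$.

**Optimal Levels.** The offline problem was posed for training by Zhang et al. [1]. It is a one-dimensional instance of the dual quantization of Pagès and Wilbertz [4]. Ben Basat et al. [5] solve it in time $O(sT)$ on sorted input, and recent variants add entropy constraints [6] or target inner products [7]. Faghri et al. [3] adapt the levels during training, using statistics of the unquantized gradients. All of these methods have access to the data or its distribution.

**Sequential Lossy Coding.** Linder and Lugosi [8], Weissman and Merhav [9], and György and Neu [10] compete with the best deterministic scalar quantizer on individual sequences. The last of these attains regret $\tilde O(\sqrt T)$. There the encoder sees and remembers the exact past, and the difficulty is to keep the decoder informed. Running exponential weights over quantizers by dynamic programming comes from this literature [11]. Backward-adaptive quantization, as in Ortega and Vetterli [12], is closest to our feedback model. It fits a density to past outputs of a deterministic quantizer and does not study minimax regret.

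**Bandits and Partial Monitoring.** The estimator in our ordinary rounds is the least-squares estimator for linear bandits [13]. Cellwise linear models give regret $\tilde O(T^{3/5})$ for stochastic bandits with a twice differentiable mean on an interval [14]. Our losses have kinks, and the probes remove the approximation error without bias. The weights $\tau_I$ are Yitzhaki's representation of a regression slope as an average of local slopes [15].

Hiding a bump in a flat objective is a standard lower-bound method [16], and it has been combined with costly exploration in [17]. Our use of Cauchy–Schwarz across disjoint bumps is a chi-square contraction argument of the kind developed in [18]. Finite partial-monitoring games have only the exponents $0$, $1/2$, $2/3$ and $1$ [19], while games with infinitely many outcomes can have others [20]. Theorem 1 shows two such exponents arising from ordinary stochastic rounding.

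## 6 Discussion

A receiver can match the variance-optimal levels without seeing any number at full precision. Its excess variance per number decays as $T^{-1/2}$, $T^{-2/5}$ or $T^{-3/7}$, up to logarithms. If the exact numbers were revealed after each round, exponential weights would give $\tilde O(T^{-1/2})$ for every fixed $s$. Quantized feedback thus has a polynomial cost exactly when $s\ge4$.

We have not determined the logarithmic factors or the dependence on $s$, and we have not optimized the running time or run experiments. Theorem 2 concerns quantizers that are unbiased given the receiver's choice. Subtractive dithering is unbiased only on average over shared randomness, and it calls for a different benchmark.

## References

1. H. Zhang, J. Li, K. Kara, D. Alistarh, J. Liu, C. Zhang. The ZipML framework for training models with end-to-end low precision. arXiv:1611.05402.
2. S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. arXiv:1607.03084.
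3. F. Faghri et al. Adaptive gradient quantization for data-parallel SGD. NeurIPS 2020.
4. G. Pagès, B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. SIAM J. Numer. Anal., 2012.
5. R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, S. Vargaftik. Optimal and approximate adaptive stochastic quantization. NeurIPS 2024.
6. R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, S. Vargaftik. Entropy-constrained adaptive stochastic quantization. arXiv:2608.18147.
7. N. White, K. Singal. Inner product aware quantization. arXiv:2606.00289.
8. T. Linder, G. Lugosi. A zero-delay sequential scheme for lossy coding of individual sequences. IEEE Trans. Inf. Theory, 2001.
9. T. Weissman, N. Merhav. On limited-delay lossy coding and filtering of individual sequences. IEEE Trans. Inf. Theory, 2002.
10. A. György, G. Neu. Near-optimal rates for limited-delay universal lossy source coding. IEEE Trans. Inf. Theory, 2014.
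11. A. György, T. Linder, G. Lugosi. Efficient adaptive algorithms and minimax bounds for zero-delay lossy source coding. IEEE Trans. Signal Process., 2004.
12. A. Ortega, M. Vetterli. Adaptive scalar quantization without side information. IEEE Trans. Image Process., 1997.
13. V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NIPS 2007.
14. Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to Hölder space. AISTATS 2021.
15. S. Yitzhaki. On using linear regressions in welfare economics. J. Bus. Econ. Stat., 1996.
16. R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS 2003.
17. N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. Repeated bilateral trade against a smoothed adversary. COLT 2023.
18. J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I. IEEE Trans. Inf. Theory, 2020.
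19. G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Math. Oper. Res., 2014.
20. T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. COLT 2022.

---

# Supplemental Material

## A Preliminaries

We use the standard inequality for exponential weights. For $n$ actions, uniform initial weights, and losses $\hat\ell_t\ge-1/\eta$, every action $y$ satisfies
$$\sum_t\big(\langle P_t,\hat\ell_t\rangle-\hat\ell_t(y)\big)\le\frac{\ln n}\eta+\eta\sum_t\langle P_t,\hat\ell_t^{\,2}\rangle. \tag{1}$$
It follows by applying $e^{-x}\le1-x+x^2$, valid for $x\ge-1$, to the ratios of successive total weights.

### A.1 Proof of Lemma 1

If $x$ is a level, the function $y\mapsto(y-x)_+$ is affine between consecutive levels. This gives part 1.

If $y$ is a level, the trapezoid rule integrates $x\mapsto(y-x)_+$ exactly, so $y^2=2\int(y-x)_+\,d\nu_L(x)$. Substituting $Y$ for $y$ and applying part 1 gives part 2.

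By part 2, the derivative of $\mathrm{err}(a,L)$ in an interior level $l_j$ is
$$c_a(l_{j-1})-c_a(l_{j+1})+(l_{j+1}-l_{j-1})\,c_a'(l_j),$$
with one-sided derivatives when $l_j=a$. Since $-1\le c_a'\le0$, its absolute value is at most $l_{j+1}-l_{j-1}$. These bounds sum to at most $2$. Integrating along the segment from $L$ to $L'$ gives part 3. ∎

### A.2 Proof of Theorem 1 for Three Levels

**Upper Bound.** We follow [2, Section 3], and repeat the argument because our feedback is noisy. The loss $f(x)=ax+(a-x)_+$ is convex and $1$-Lipschitz, and $Y^2\in[0,1]$ is an unbiased observation of it.

Put $h=1/T$. Run exponential weights on $\{0,h,\dots,1\}$, with current distribution $P$ and mean $\bar x$. If $|y-\bar x|\ge h$, let $A_y$ be the segment between $\bar x$ and $y$. Otherwise let $A_y\subset[0,1]$ be an interval of length $h$ with $\bar x$ as an endpoint. Let $k_y$ be the uniform density on $A_y$.

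Draw the middle level $X$ from the density $k=\sum_yP(y)k_y$, and use the loss estimate $\hat\ell(y)=Y^2k_y(X)/k(X)\ge0$. Its mean is $\ell(y)=\int fk_y$, and $\langle P,\ell\rangle=\mathbb Ef(X)$.

Convexity and the Lipschitz bound give $\ell(y)\le\frac12(f(y)+f(\bar x))+h$. Also $|\mathbb EX-\bar x|\le h$, so $f(\bar x)\le\mathbb Ef(X)+h$ by Jensen's inequality. Together these give
$$\mathbb Ef(X)-f(y)\le2\big(\langle P,\ell\rangle-\ell(y)\big)+3h .$$
Since $k_y(x)\le1/\max(|x-\bar x|,h)$, we have
$$\mathbb E\langle P,\hat\ell^{\,2}\rangle\le\int_0^1\frac{dx}{\max(|x-\bar x|,h)}\le2+2\ln T .$$
Now (1) with $\eta=T^{-1/2}$ gives regret $O(\sqrt T\log T)$. Restricting the comparator to the grid costs at most $1$.

**Lower Bound.** Let $a=2/3$ with probability $\frac12\pm\varepsilon$, and $a=1/3$ otherwise. The expected loss is convex, with slope $\mp2\varepsilon/3$ on $[\frac13,\frac23]$. A middle level at $1/2$, or on the wrong side of it, therefore costs at least $\varepsilon/9$.

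Take $\varepsilon=c/\sqrt T$ with $c$ small. By Pinsker's inequality, the two laws of $(a_1,\dots,a_T)$ are within total variation distance $1/2$. In each round, the probabilities of such a mistake under the two laws then sum to at least $1/2$. One of the two regrets is at least $\varepsilon T/36$. ∎

## B Learning the Levels

### B.1 Proof of Lemma 2

As a function of $a$, the slope $d_a(u)$ equals $0$ for $a\le u$, equals $-1$ for $a\ge u^+$, and is affine in between.

**Four Levels.** Use $L=(0,u,u^+,1)$ and $Z=-\mathbf 1[Y\ge u^+]$. Then $\mathbb EZ=d_a(u)$ and $Z^2\le1$. So we may take $z_I=0$ and $S=m$.

**Five Levels.** Put $z_I(a)=(c_a(g+w)-c_a(g))/w$ and $f(a)=d_a(u)-z_I(a)$. The function $f$ is continuous and piecewise affine, with knots $g,u,u^+,g+w$. It vanishes outside $(g,g+w)$, and
$$f(u)=\frac{u-g}w,\qquad f(u^+)=\frac{u^+-g}w-1 .$$
Choose one of the following with equal probability:

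- $L=(0,g,u,u^+,1)$ and $Z=2f(u)\,\mathbf 1[Y=u]$;
- $L=(0,u,u^+,g+w,1)$ and $Z=2f(u^+)\,\mathbf 1[Y=u^+]$.

In the first case, $Z=0$ if $u=g$. If $u>g$, then $\Pr[Y=u]$ is the hat function of $a$ with knots $g,u,u^+$. In the second case, $\Pr[Y=u^+]$ is the hat function with knots $u,u^+,g+w$. Thus $\mathbb EZ$ is the expansion of $f(a)$ in hat functions.

Moreover, $Z=0$ unless $a\in(g,g+w)$, and this holds for at most one cell. So $S=4$. For $s>5$, repeat a level.

**Four Levels, General Quantizers.** Use the levels $(0,0,1,1)$. The index carries a Bernoulli$(a)$ bit, which determines the value, and a second bit whose law may be any function of $a$. Give the second bit the law of the indicator in the five-level probe. ∎

### B.2 Proof of Lemma 3

**Mean.** In an ordinary round, $X$ is a level of $L$ and $X\sim\pi$. By Lemma 1, these rounds contribute $\sum_y\pi(y)K(\cdot,y)c_a(y)=\Pi c_a$ to $\mathbb E\hat c$. Probes contribute
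$$\sum_I\sum_{u\in E_I}\big(d_a(u)-z_I(a)\big)\rho_u=(\mathrm{Id}-\Pi)F,\qquad F=\sum_I\sum_{u\in E_I}\big(d_a(u)-z_I(a)\big)\theta_u .$$
On $G_I$ the sum telescopes to $F(x)=c_a(x)-c_a(g)-z_I(a)(x-g)$. Also $F(1)=c_a(1)=0$. So $F-c_a\in H$, and probes contribute $c_a-\Pi c_a$.

**Size.** For an affine function on equally spaced points, the largest square is at most four times the mean square. This follows from Cauchy–Schwarz, since each point is within $\sqrt3$ standard deviations of the mean.

Every point of $G_I$ has $\pi$-mass at least $\gamma/(mT)$. Hence
$$K(x,x)=\max_{0\ne h\in H}\frac{h(x)^2}{\|h\|^2_{L^2(\pi)}}\le\frac{4m}\gamma .$$
It follows that $|K|\le4m/\gamma$ everywhere, so $|\hat c|\le8m/\gamma$ in ordinary rounds.

The function $\Pi\theta_u$ vanishes outside $G_I$. On $G_I$ it is the regression line
$$\Pi\theta_u(x)=\mathbb E\,\theta_u(X_I)+\tau_I(u)\,(x-\mathbb EX_I).$$
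Since $0\le\theta_u\le\delta=w/T$, we get $|\rho_u|\le\delta+w\tau_I(u)\le2w\,r_I(u)$. In a probe, therefore,
$$|\hat c|\le\frac{2w\,|Z_{I,u}|}{\gamma\,q(I)}\,\mathbf 1_{G_I}\le\frac8\gamma, \tag{2}$$
where we used $q(I)\ge1/(2m)$.

**Second Moment.** We have $\|K(\cdot,y)\|^2_{L^2(\pi)}=K(y,y)$ and $\sum_y\pi(y)K(y,y)=2m$. So ordinary rounds contribute at most $2m/(1-\gamma)\le4m$. By (2) and $q(I)\ge\pi(G_I)/2$, probes contribute at most
$$\sum_I\gamma\,q(I)\,\pi(G_I)\,\frac{4w^2\max_u\mathbb EZ_{I,u}^2}{\gamma^2q(I)^2}\le\frac{8w^2S}\gamma .\qquad∎$$

### B.3 Proof of Theorem 3

There are at most $(T^2+1)^s\le e^\Lambda$ level sets in $G$. Put $\hat\ell_t(L)=\int\hat c_t\,d\nu_L$. By Lemma 3, $\eta|\hat\ell_t|\le1$, so (1) applies.

Condition on the past and on $a_t$. Lemmas 1 and 3 give
$$\mathbb E\,\hat\ell_t(L)=\tfrac12\big(\mathrm{err}(a_t,L)+a_t^2\big).$$
Each $\nu_L$ is a probability measure and $\nu\le2\pi$. Jensen's inequality therefore gives
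$$\mathbb E\langle P_t,\hat\ell_t^{\,2}\rangle\le\mathbb E\int\hat c_t^{\,2}\,d\nu\le8m+\frac{16S}{\gamma m^2}.$$
Taking expectations in (1), every level set $L$ in $G$ satisfies
$$\mathbb E\sum_t\big(\langle P_t,\mathrm{err}(a_t,\cdot)\rangle-\mathrm{err}(a_t,L)\big)\le\frac{2\Lambda}\eta+16\,\eta T\Big(m+\frac{2S}{\gamma m^2}\Big).$$

In each round the receiver departs from $P_t$ with probability at most $2\gamma$. Any variable in $[0,1]$ has variance at most $1/4$, so these departures add at most $\gamma T/2$. By Lemma 1, rounding the levels of an arbitrary comparator down to $G$ adds at most $2\delta T\le2$. ∎

## C Lower Bounds

Let $e$ be a continuous function, compactly supported in $(0,1)$, whose distributional second derivative $e''$ is a finite signed measure. Then $e''$ has total mass zero and $\int(a-x)_+\,e''(da)=e(x)$. So if $\mu$ is a distribution and $\mu+e''\ge0$, then $\mu+e''$ is a distribution, and Lemma 1 gives
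$$V_{\mu+e''}(L)=V_\mu(L)+\sum_{j=2}^{s-1}(l_{j+1}-l_{j-1})\,e(l_j)+\text{const}, \tag{3}$$
where the constant does not depend on $L$.

### C.1 Proof of Lemma 4

We start from the uniform distribution and use (3) to flatten its objective near the minimum.

We have $V_U(L)=\frac16\sum_j(l_{j+1}-l_j)^3$. Given $l_2=x$ and $l_3=y$, this is smallest when the remaining $s-3$ gaps are equal. Its value is then
$$\Phi(x,y)=\psi(y)-\frac{xy(y-x)}2,\qquad \psi(y)=\frac16\Big(y^3+\frac{(1-y)^3}{(s-3)^2}\Big).$$
On the triangle $0\le x\le y\le1$, the unique minimizer of $\Phi$ is $(x_0,y_0)=(\frac1{s-1},\frac2{s-1})$.

Take disjoint closed intervals $A_1,A_2\subset(0,1)$ with $x_0$ and $y_0$ in their respective interiors. By compactness, we can choose $v>\Phi(x_0,y_0)$ such that the subset $\{\Phi\le v\}$ of the triangle lies in the interior of $A_1\times A_2$. Define
$$e(x)=\max\Big\{0,\ \max_{y\in A_2}\frac{v-\Phi(x,y)}y\Big\}\quad\text{for }x\in A_1,$$
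and $e=0$ elsewhere on $\mathbb R$. This function is continuous, vanishes near the ends of $A_1$, and has $e(x_0)>0$. Put $\mu_0=U+e''$.

**Positivity.** Let $f(x)=e(x)+x^2/2$ and $\chi(y)=(\psi(y)-v)/y$. For $x\in A_1$,
$$f(x)=\max\Big\{\frac{x^2}2,\ \max_{y\in A_2}\Big(\frac{xy}2-\chi(y)\Big)\Big\}.$$
Choose $D\ge1$ with $\chi''\le D$ on $A_2$, and put $\beta=1/(4D)$.

If $e(x)=0$, then $f(x+h)\ge f(x)+xh+h^2/2$ for all $h$.

If $e(x)>0$, a maximizing $y$ has $\Phi(x,y)<v$. So $(x,y)$ is interior to $A_1\times A_2$, and $\chi'(y)=x/2$. Using the candidate $y+h/(2D)$ at the point $x+h$ gives, for all small $h$,
$$f(x+h)\ge f(x)+\frac{yh}2+\frac{h^2}{8D}.$$

Thus the continuous function $f(x)-\beta x^2/2$ has a local supporting line at every point, and so it is convex. Hence $e''$ is a finite signed measure and $\mu_0\ge\beta U$.

**Minimizers.** Write $x=l_2$ and $y=l_3$. Since $e\ge0$, equation (3) gives
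$$V_{\mu_0}(L)-\text{const}\ \ge\ \Phi(x,y)+y\,e(x)\ \ge\ v .$$
The last inequality is immediate if $\Phi(x,y)\ge v$. Otherwise $(x,y)\in A_1\times A_2$, and it follows from the definition of $e$.

Now suppose that $e(x)>0$, that $y$ attains the maximum defining $e(x)$, and that the remaining gaps are equal. The levels $l_3,\dots,l_s$ lie to the right of $A_1$, where $e=0$. Both inequalities are then equalities. So we may take $J$ to be any closed interval around $x_0$ on which $e>0$. ∎

### C.2 Nearly Optimal Quantizers

Every minimizer of $V_{\mu_0}$ has distinct levels. Otherwise a repeated level could be moved into a gap, which strictly lowers the variance because $\mu_0\ge\beta U$. By continuity and compactness, there is $\sigma\in(0,1)$ such that
$$V_{\mu_0}(L)\le\min V_{\mu_0}+\sigma\quad\Longrightarrow\quad l_{j+1}-l_j\ge\sigma\ \text{ for all }j. \tag{4}$$

Let $\mathcal Q=(L,(p_j))$ be a general quantizer. For $a\in[l_k,l_{k+1}]$, its variance exceeds $\mathrm{err}(a,L)$ by
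$$\xi(a)=\sum_jp_j(a)\,(l_j-l_k)(l_j-l_{k+1}).$$
Every term is nonnegative, so standard rounding is the best rule for given levels. In particular, the three-level lower bound also covers general quantizers. We have
$$\Gamma(\mathcal Q)=\big(V_{\mu_0}(L)-\min V_{\mu_0}\big)+\int\xi\,d\mu_0 .$$

Suppose $\Gamma(\mathcal Q)\le\sigma$, so that (4) applies. Let $h_j(a)=\Pr[Q_L(a)=l_j]$ be the hat functions of standard rounding. For $j\notin\{k,k+1\}$ we have $h_j(a)=0$ and $p_j(a)\le\xi(a)/\sigma^2$.

Unbiasedness gives $h_k(a)=\sum_jp_j(a)(l_{k+1}-l_j)/(l_{k+1}-l_k)$. Therefore
$$|h_k(a)-p_k(a)|\le\sum_{j\notin\{k,k+1\}}p_j(a)\frac{|l_{k+1}-l_j|}\sigma\le\frac{\xi(a)}{\sigma^2},$$
and the same bound holds for the index $k+1$. Integrating, we obtain for all $j$
$$\int_0^1|p_j-h_j|\le\frac{\Gamma(\mathcal Q)}{\beta\sigma^2}. \tag{5}$$

### C.3 Proof of Lemma 5

Put $b_j=\int_0^1p_j$ and $\Delta_{ij}=\varepsilon\int p_j\varphi_i''$. The probabilities of output $j$ under $\mu_0$ and $\mu_i$ differ by $\Delta_{ij}$, and the latter is at least $\beta b_j/2$. Bounding KL by $\chi^2$ gives
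$$\sum_i\mathrm{KL}(\mu_0\mathcal Q\,\|\,\mu_i\mathcal Q)\le\frac2\beta\sum_{j:\,b_j>0}\frac1{b_j}\sum_i\Delta_{ij}^2. \tag{6}$$
The $\varphi_i''$ have disjoint supports, and $\|\varphi_i''\|_2^2\le C/w^3$. By Cauchy–Schwarz, every $f\in L^2[0,1]$ satisfies
$$\sum_i\Big(\int f\varphi_i''\Big)^2\le\frac C{w^3}\int f^2. \tag{7}$$
Let $\Gamma_0=\beta\sigma^3/4$.

**Case 1: $\Gamma(\mathcal Q)\le\Gamma_0$.** By (4) and (5), $b_j\ge\sigma/2-\sigma/4=\sigma/4$. Write $p_j=h_j+(p_j-h_j)$.

The hat $h_j$ has at most three knots, and its slope jumps by at most $2/\sigma$ at each. Integrating by parts twice, and using that each knot lies in the support of at most one $\varphi_i$, gives $\sum_i(\int h_j\varphi_i'')^2\le C$.

For the remainder, $|p_j-h_j|\le1$, so (5) and (7) give
$$\sum_i\Big(\int(p_j-h_j)\varphi_i''\Big)^2\le\frac{C\,\Gamma(\mathcal Q)}{w^3}.$$
For standard rounding the remainder is zero. Substituting in (6) proves both versions of the lemma in this case.

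**Case 2: $\Gamma(\mathcal Q)>\Gamma_0$.** It suffices to bound (6) by $C\varepsilon^2/w^\alpha$. For $\alpha=3$, this follows from (7) and $\int p_j^2\le b_j$.

For $\alpha=2$, consider standard rounding with at most four distinct levels, so that each $p_j$ is a hat function. One integration by parts gives
$$|\Delta_{ij}|\le\varepsilon\|\varphi_i'\|_\infty\int|p_j'|\le C\varepsilon/w .$$
Moreover, $\Delta_{ij}=0$ unless a knot of $p_j$ lies in the interior of $J_i$. This happens for at most two values of $i$.

With at most four levels, *the support of every hat reaches $0$ or $1$*. A hat with a knot in $J$ therefore has $b_j\ge\frac12\mathrm{dist}(J,\{0,1\})$, which is a positive constant. Hence (6) is at most $C\varepsilon^2/w^2$. ∎

### C.4 Proof of Theorem 4

For a small constant $\kappa>0$, choose
$$N=\big\lceil4s\,T^{1/(2\alpha+1)}\big\rceil,\qquad \varepsilon=\kappa\,T^{-\alpha/(2\alpha+1)} .$$
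Then $w=|J|/N$ is of order $T^{-1/(2\alpha+1)}$. Since $\alpha\ge2$, we have $\varepsilon/w^2\le C\kappa$. So $\mu_i\ge\beta U/2$ when $\kappa$ is small.

Let $\mathbb P_i$ be the law of the receiver's choices and observations on i.i.d. data from $\mu_i$. The regret under $\mu_0$ is $\mathbb E_0\sum_t\Gamma(\mathcal Q_t)$. If it exceeds $\varepsilon T$, we are done. Otherwise, the chain rule for KL and Lemma 5 give
$$\frac1N\sum_{i=1}^N\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le Cw\,\varepsilon^2\Big(T+\frac{\varepsilon T}{w^\alpha}\Big)\le C'(\kappa^2+\kappa^3)\le\frac18$$
for small $\kappa$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $1/4$.

Let $T_i$ count the rounds in which some level lies in the interior of $J_i$. Since $\sum_iT_i\le sT$ and $0\le T_i\le T$,
$$\frac1N\sum_i\mathbb E_iT_i\le\frac{sT}N+\frac T4\le\frac T2 .$$
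Fix an $i$ with $\mathbb E_iT_i\le T/2$, and apply (3) with $\mu=\mu_0$ and $e=-\varepsilon\varphi_i$. Up to the common additive constant in (3), the following hold under $\mu_i$.

- The minimizer of $V_{\mu_0}$ with $l_2=x_i$ has $l_3\ge2\sigma$ by (4). Its variance is at most $\min V_{\mu_0}-2\sigma\varepsilon$.
- Every level set that avoids the interior of $J_i$ has variance at least $\min V_{\mu_0}$. By Section C.2, so does every general quantizer with such levels.

Each round not counted by $T_i$ thus has expected regret at least $2\sigma\varepsilon$. No round has negative expected regret, because $a_t$ is independent of $\mathcal Q_t$. The regret under $\mu_i$ is therefore at least
$$\sigma\varepsilon T=\sigma\kappa\,T^{(\alpha+1)/(2\alpha+1)} .\qquad∎$$
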